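\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal tests for shifts between two convex regression curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether two convex regression functions agree after an unknown horizontal and vertical translation, when the errors are dependent and non-stationary. The test of Dette, Dhar and Wu for this problem requires Lipschitz second derivatives, positive curvature and comparable sample sizes. We assume only convexity and bounded slopes, and construct a statistic which is asymptotically standard normal, uniformly over the null hypothesis. For sample sizes $n_1\le n_2$ it detects all alternatives whose $L^2$-distance from the null hypothesis is a large multiple of $\max\{n_1^{-3/7}n_2^{-1/70},n_1^{-4/9}\}$, and no test attains a better rate. In particular, the minimax separation rate for two samples of size $n$ is $n^{-31/70}$. An augmented test with the same asymptotic level is optimal up to logarithms for all $L^p$-distances simultaneously. It also detects the local alternatives of Dette, Dhar and Wu as soon as their size is of larger order than $n^{-1/2}\log n$, whereas their theorem only covers sizes of larger order than $n^{-1/8}$.
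\end{abstract}

\section{Introduction}\label{sec1}

Two groups may respond to a covariate in the same way, except that one of them starts earlier or at a higher level. A single curve and two constants then describe both samples, and one would like to check this reduction before using it. To be precise, consider the models
\begin{equation}\label{model}
Y_{i,s}=m_s(i/n_s)+e_{i,s},\qquad i=1,\dots,n_s,\quad s=1,2,
\end{equation}
labelled such that $n:=n_1\le n_2$, and the hypothesis that $m_1(t)=m_2(t+c)+d$ for some constants $c,d$, wherever both sides are defined.

Tests for the equality of two curves have a long history [see Hall and Hart (1990), Neumeyer and Dette (2003) and, for monotone curves, Durot et al.\ (2013)]. Comparisons up to a parametric transformation go back to H\"ardle and Marron (1990). For periodic signals in Gaussian white noise, tests for a horizontal shift were developed by Collier (2012) and Collier and Dalalyan (2015). Collier attains, up to a logarithm, the optimal $L^2$ separation rate $n^{-2\beta/(4\beta+1)}$ over Sobolev balls of order $\beta$.

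Our starting point is the work of Dette, Dhar and Wu (2019) on convex curves with locally stationary errors. Their main result, Theorem 3.2, gives the asymptotic normality of an $L^2$-statistic under the null hypothesis and under local alternatives
\begin{equation}\label{local}
((m_1')^{-1})'(u)-((m_2')^{-1})'(u)=\rho_ng(u)+o(\rho_n),
\end{equation}
where $\rho_n=(nb_n^{9/2})^{-1/2}$ and $b_n$ is a bandwidth. Their Assumption 3.4 forces $nb_n^6\to0$, so that $\rho_n$ is of larger order than $n^{-1/8}$. The theorem requires Lipschitz second derivatives, a diagonal long-run covariance matrix and a finite positive limit of $n_2/n_1$. Its bias and variance involve $(m_s'')^{-3}$. Kinks and linear pieces, which are typical of convex functions, are therefore excluded. Dhar and Wu (2023) carry the approach over to smooth, strictly monotone quantile curves and to dependent samples.

The first contribution of this article is a limit theorem without these restrictions. We assume only that $m_1$ and $m_2$ are convex with bounded slopes. Our statistic is asymptotically standard normal uniformly over the null hypothesis, and we describe its distribution under arbitrary sequences of alternatives. The resulting test separates the hypotheses at the $L^2$-rate
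\begin{equation}\label{rate}
r_n=n^{-3/7}n_*^{-1/70},\qquad n_*=\min\{n_2,n^{10/9}\},
\end{equation}
and we prove that this rate is optimal. It equals $n^{-31/70}$ for equal sample sizes and improves to $n^{-4/9}$ as $n_2$ grows to $n^{10/9}$. The second contribution is an augmented test which is optimal up to logarithms in every $L^p$-distance. For comparable sample sizes the exponent has phase transitions at $p=9/5$, $5/2$ and $7/2$. The same test is consistent against \eqref{local} whenever $\rho_n\sqrt n/\log n\to\infty$.

To the best of our knowledge the rate \eqref{rate} is new even for a known shift and independent Gaussian errors, and it does not follow from results for smoothness classes. A function with a kink has Sobolev regularity only for $\beta<3/2$, which leads to rates slower than $n^{-3/7}$. The difference of our two curves lies in a Besov ball $B^2_{1,\infty}$, for which the detection rate of Lepski and Spokoiny (1999) is $n^{-7/16}$. We do better because the data show roughly where the kinks are. The rate $n^{-4/9}$ for functions with bounded second derivative [see Ingster and Suslina (2003)] is out of reach for equal sample sizes, because the kinks cannot be located precisely enough. That unknown break points can make two-sample testing harder than one-sample testing was shown by Diakonikolas et al.\ (2015) for structured densities.

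Section \ref{sec2} contains two observations on convex functions and the construction of the tests. The main results are stated in Section \ref{sec3}. Section \ref{sec4} summarizes the procedure and its limitations, and the remaining proofs are collected in Section \ref{sec5}.

\section{Methodology}\label{sec2}

Let $\M$ be the set of pairs $(m_1,m_2)$ of convex functions on $[0,1]$ with Lipschitz constant at most $L$. The number $L>0$ is fixed and is not used by the tests. Concave curves are covered by a change of sign. For $|c|<1$ and $d\in\mathbb R$ put
\[
\Delta_{c,d}(t)=m_1(t)-m_2(t+c)-d,\qquad t\in I_c=[0,1]\cap[-c,1-c].
\]
We choose a minimal overlap $\eta=\eta_n\in[1/\log n,1]$ and consider the hypothesis
\begin{equation}\label{H0}
H_0:\quad \Delta_{c,d}\equiv0\ \text{ for some } |c|\le1-\eta \text{ and } d\in\mathbb R .
\end{equation}
For $\eta=1/\log n$ this eventually includes every fixed shift in $(-1,1)$, whatever its sign. Let $\M_0$ be the set of pairs in $\M$ satisfying \eqref{H0}. Deviations from $H_0$ are measured by
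\[
D_p=\inf_{|c|\le1-\eta,\ d\in\mathbb R}\|\Delta_{c,d}\|_p,\qquad 1\le p\le\infty,
\]
where $\|\cdot\|_p$ is the $L^p$-norm of a function over its domain.

For an interval $J$ of length $|J|=h$ we write
\[
f[J]=\frac1h\int_Jf(t)\,dt,\qquad J^*=(J-h)\cup J\cup(J+h).
\]
For $J\subset I_c$ let $\mathcal A(J)$ consist of those of the intervals $J-h$, $J$, $J+h$ which lie in $I_c$. If $J^*\subset I_c$, let $\omega(J)$ be the increase of the slope of $m_2(\cdot+c)$ across the interior of $J^*$. Otherwise put $\omega(J)=2L$. In both cases $\omega(J)\le 2L$.

\begin{lemma}\label{lem1}
Let $(m_1,m_2)\in\M$.
\begin{itemize}
\item[(1)] For all $c,d$ and all intervals $J\subset I_c$,
\begin{equation}\label{key}
\sup_{t\in J}|\Delta_{c,d}(t)|\le3\max_{J'\in\mathcal A(J)}|\Delta_{c,d}[J']|+6|J|\,\omega(J).
\end{equation}
\item[(2)] If $\Delta_{c_0,d_0}\equiv0$, then every function $\Delta_{c,d}$ is monotone, and $|\Delta_{c,d_0}|\le L|c-c_0|$.
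\end{itemize}
\end{lemma}

\noindent{\it Proof.} (1) If $J^*\not\subset I_c$, the claim follows from the Lipschitz property. Otherwise let $f$ be convex on $J^*$ and $A=\max_{J'\in\mathcal A(J)}|f[J']|$. The supremum of $f$ over $J$ is its value at an endpoint, and by convexity $f$ is at least as large on the interval adjacent to that endpoint. Hence $f\le A$ on $J$. The function $A-f$ is concave and non-negative on $J$, so it is bounded by twice its mean, and thus by $4A$. This gives $|f|\le3A$ on $J$. Now obtain $f$ from $\Delta_{c,d}$ by replacing $m_2(\cdot+c)$ with a tangent at the midpoint of $J$. Then $f$ is convex and $|f-\Delta_{c,d}|\le\frac32|J|\omega(J)$ on $J^*$, which proves \eqref{key}.

(2) The functions $m_1$ and $m_2(\cdot+c_0)+d_0$ agree on the intersection of their domains, which has positive length. They therefore have a common convex and $L$-Lipschitz extension $f$ to the union, and $\Delta_{c,d}(t)=f(t)-f(t+c-c_0)+d_0-d$. Both claims follow. \hfill$\Box$

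\medskip
Part (1) involves the curvature of $m_2$ only. It shows that local means capture the difference of the curves if the intervals are short where $m_2$ bends. Part (2) allows us to align the curves almost at the parametric rate, even if the shift is not identifiable.

\subsection{Alignment and a data driven partition}\label{sec21}

We first form six nearly independent copies of each curve. Let $\ell=\lceil\log^2n\rceil$ and $k_s=\lfloor n_s/(12\ell)\rfloor$. For $q=1,\dots,6$ and $k=1,\dots,k_s$ let $\bar Y^q_{k,s}$ be the mean of the $Y_{i,s}$ over the block
\[
\mathcal B_{k}^q=\{12\ell(k-1)+(2q-1)\ell+j:\ 1\le j\le\ell\}.
\]
Every block is preceded by $\ell$ unused indices. With one random variable $U$, uniform on $[0,1]$ and independent of the error processes, define the step functions
\begin{equation}\label{Z}
Z_s^q(t)=n^{-1}\lfloor n\bar Y^q_{k,s}+U\rfloor,\qquad (k-1)/k_s<t\le k/k_s .
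\end{equation}
The rounding changes the block means by at most $1/n$. It makes the discrete choices below stable under very small perturbations of the errors, so that no mixing condition is needed.

Let $\D_j(c)$ be the partition of $I_c$ into $2^j$ intervals of equal length. For a function $f$ on $I_c$ we use the multiresolution norm [compare Davies and Kovac (2001)]
\[
\|f\|_*=\max\big\{|J|^{1/2}|f[J]|:\ J\in\D_j(c),\ j\ge0,\ |J|\ge n^{-2/5}\big\}.
\]
Let $(\hat c,\hat d)$ be the lexicographically smallest minimizer of
\begin{equation}\label{chat}
\|Z_1^1-Z_2^1(\cdot+\tilde c)-\tilde d\|_*,\qquad \tilde c\in n^{-1}\mathbb Z,\quad |\tilde c|\le1-\eta,\quad \tilde d\in\mathbb R .
\end{equation}
From now on $\omega$ and $\mathcal A$ refer to $c=\hat c$, and we abbreviate
\[
\hat I=I_{\hat c},\quad \D_j=\D_j(\hat c),\quad \Delta=\Delta_{\hat c,\hat d},\quad m=m_2(\cdot+\hat c),\quad \hat m=Z_2^2(\cdot+\hat c).
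\]
An interval $I\subset\hat I$ of length $h$ is called interior if $I\pm3h\subset\hat I$. In this case we measure curvature by
\[
\Gamma_I(f)=h^{-1}\big(f[I+3h]-f[I+2h]-f[I-2h]+f[I-3h]\big),
\]
and otherwise we put $\Gamma_I(f)=\infty$. Let
\[
K=\lceil n_*^{1/5}\rceil,\qquad M=\lceil (n^2/K^9)^{1/7}\rceil,
\]
and let $\mathcal I$ be the partition of $\hat I$ into $\lceil K|\hat I|\rceil$ equal intervals. For $I\in\mathcal I$ let $w_I$ be the smallest number in $\{1,2,4,8,\dots\}$ such that
\begin{equation}\label{w}
w_I\ge K\min\{1,\Gamma_I(\hat m)\}.
\end{equation}
We cut each $I\in\mathcal I$ into $M\max_{I'\in\mathcal A(I)}w_{I'}$ equal cells and denote the collection of all cells by $\hat\J$. Refinement according to curvature is a classical device of approximation theory [see Birman and Solomjak (1967)]. The additional factor $M$ accounts for the unknown position of a kink inside $I$.

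\subsection{Testing for a shift}\label{sec22}

The remaining four copies give two estimates of $\Delta$,
\[
\hat\Delta_1=Z_1^3-Z_2^4(\cdot+\hat c)-\hat d,\qquad \hat\Delta_2=Z_1^5-Z_2^6(\cdot+\hat c)-\hat d .
\]
For a collection $\J$ of disjoint subintervals of $\hat I$ we define a statistic and its target by
\[
T(\J)=n\sum_{J\in\J}|J|\,\hat\Delta_1[J]\,\hat\Delta_2[J],\qquad B(\J)=n\sum_{J\in\J}|J|\,\Delta[J]^2,
\]
and we write $T_n=T(\hat\J)$ and $B_n=B(\hat\J)$. The variance of $T_n$ is estimated by
\[
\hat V_n=\sum_{J\in\hat\J}\hat v[J]^2,\qquad \hat v=12\Big(\hat\sigma_1^2+\frac{n_1}{n_2}\hat\sigma_2^2(\cdot+\hat c)\Big),\qquad \hat\sigma_s^2=\frac\ell2\big(Z_s^3-Z_s^5\big)^2 .
\]
Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The basic test rejects \eqref{H0} if
\begin{equation}\label{test}
T_n>z_{1-\alpha}\hat V_n^{1/2}.
\end{equation}

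For distances other than $D_2$ we add rejection rules whose probability vanishes under $H_0$, following the power enhancement principle of Fan et al.\ (2015). Let $j^*=\lceil\log_2n\rceil$ and $\eps=n^{-1/2}\log n$. For $0\le l\le j\le j^*$ and $\kappa\in\{2^{-i}:0\le i\le j^*\}$, call $I\in\D_l$ $\kappa$-curved if $\Gamma_I(\hat m)>\kappa$, and put
\[
\J_{j,l,\kappa}=\{J\in\D_j:\ J\subset I^*\text{ for some $\kappa$-curved } I\in\D_l\}.
\]
These collections are non-empty, and $\J_{j,0,\kappa}=\D_j$. The augmented test rejects \eqref{H0} if \eqref{test} holds or if
\begin{equation}\label{aug}
\|\hat\Delta_1\|_*>2\eps\qquad\text{or}\qquad \max_{j,l,\kappa}\frac{T(\J_{j,l,\kappa})}{(\#\J_{j,l,\kappa})^{1/2}}>\log^4n .
\end{equation}

\section{Asymptotic properties}\label{sec3}

\subsection{Error processes and basic assumptions}\label{sec31}

We use the framework of Zhou and Wu (2009) and assume that $e_{i,s}=G_s(i/n_s,\F_i)$. Here $G_1,G_2$ are measurable filters, $\F_i=(\dots,\zeta_{i-1},\zeta_i)$, and the $\zeta_i$ are independent identically distributed random vectors. Let $\F_k^*$ be obtained from $\F_k$ by replacing $\zeta_0$ with an independent copy.

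\begin{assumption}\label{ass}
For $s=1,2$ the following conditions hold.
\begin{itemize}
\item[(a)] $\E G_s(t,\F_0)=0$ for all $t\in[0,1]$, and $\sup_t\E G_s(t,\F_0)^4<\infty$.
\item[(b)] The map $t\mapsto G_s(t,\F_0)$ is continuous in mean square.
\item[(c)] $\sup_t\big(\E|G_s(t,\F_k)-G_s(t,\F_k^*)|^4\big)^{1/4}=O(\chi^k)$ for some $\chi\in(0,1)$.
\item[(d)] $\sigma_s^2(t)=\sum_{k\in\mathbb Z}{\rm Cov}(G_s(t,\F_0),G_s(t,\F_k))>0$ for all $t\in[0,1]$.
\item[(e)] $n=n_1\to\infty$, $n_2\ge n$ and $\log n_2=O(\log n)$.
\end{itemize}
\end{assumption}

Condition (b) is weaker than the usual stochastic Lipschitz continuity. Both samples are driven by the same innovations, and their long-run covariance matrix need not be diagonal or invertible.

\subsection{Weak convergence and power of the basic test}\label{sec32}

Define $v$ and $V_n$ in the same way as $\hat v$ and $\hat V_n$, with $\sigma_s^2$ in place of $\hat\sigma_s^2$. The following theorem is proved in Section \ref{sec52}.

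\begin{theorem}\label{thm1}
Let Assumption \ref{ass} be satisfied.
\begin{itemize}
\item[(i)] For every $x\in\mathbb R$,
\[
\sup_{\M}\Big|\P\big(T_n\le x\hat V_n^{1/2}\big)-\E\,\Phi\big(x-B_n/V_n^{1/2}\big)\Big|\to0 .
\]
\item[(ii)] Uniformly over $\M_0$ we have $B_n/V_n^{1/2}=o_P(1)$, and hence
\[
T_n/\hat V_n^{1/2}\Rightarrow\mathcal N(0,1).
\]
\item[(iii)] Uniformly over $\M$ we have $V_n^{1/2}=O_P(nr_n^2)$ and $B_n\ge nD_2^2/162-O_P(nr_n^2)$, where $r_n$ is defined in \eqref{rate}. Consequently,
\[
\lim_{A\to\infty}\ \liminf_{n\to\infty}\ \inf_{\M:\,D_2\ge Ar_n}\P\big(T_n>z_{1-\alpha}\hat V_n^{1/2}\big)=1 .
\]
\end{itemize}
\end{theorem}

\subsection{Other distances and local alternatives}\label{sec33}

For general $p$, four types of alternatives compete. In the $i$th type the curves differ by an amount of order $y_i$ on a set with measure of order $\lambda_i$, where
\[
\begin{array}{c|cccc}
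i&1&2&3&4\\\hline
y_i&n^{-4/9}&n^{-2/7}n_*^{-1/7}&n^{-2/5}&n^{-1/3}\\
\lambda_i&1&n^{-2/7}n_*^{9/35}&n^{-1/10}&n^{-1/3}
\end{array}
\]
We define $r_{n,p}=\max_{1\le i\le4}y_i\lambda_i^{1/p}$ and note that $r_{n,2}=r_n$.

\begin{theorem}\label{thm2}
Let Assumption \ref{ass} be satisfied. The rejection probability of the augmented test converges to $\alpha$ uniformly over $\M_0$. It converges to $1$ uniformly over the pairs in $\M$ which satisfy $D_p\ge r_{n,p}\log^8n$ for at least one $p\in[1,\infty]$.
\end{theorem}

The augmented test rejects whenever the basic test does, so it also attains the rate $r_n$ for $D_2$ without a logarithm. The next result concerns the alternatives of Dette, Dhar and Wu (2019). Both statements are proved in Section \ref{sec53}.

\begin{corollary}\label{cor1}
Let Assumption \ref{ass} be satisfied, and consider a sequence of pairs in $\M$ whose second derivatives exist and are uniformly bounded away from $0$ and $\infty$. Suppose that \eqref{local} holds uniformly on a fixed interval $[a,b]$, $a<b$, contained in the ranges of $m_1'$ and $m_2'$, with a continuous function $g\not\equiv0$. If $\rho_n\sqrt n/\log n\to\infty$, then the power of the augmented test converges to $1$.
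\end{corollary}

\subsection{Optimality}\label{sec34}

The rates cannot be improved even in the simplest error model. The proof is given in Section \ref{sec54}.

\begin{theorem}\label{thm3}
Let all errors in \eqref{model} be independent and standard normal. For every $\beta>0$ there exists $A>0$ such that for every $p\in[1,\infty]$ and every sequence of possibly randomized tests $\varphi_n$,
\[
\limsup_{n\to\infty}\Big(\inf_{\M:\,D_p\ge Ar_{n,p}}\E\varphi_n-\sup_{\M:\,m_1=m_2}\E\varphi_n\Big)\le\beta .
\]
\end{theorem}

\begin{remark}{\rm
Theorems \ref{thm1} and \ref{thm3} identify $r_n$ as the minimax separation rate for $D_2$. The lower bound only uses null pairs with $m_1=m_2$, so not knowing the shifts costs nothing in this rate. If $n_2/n_1$ is bounded, then
\[
r_{n,p}\asymp\begin{cases}
n^{-4/9},&1\le p\le9/5,\\
n^{-3/7-1/(35p)},&9/5\le p\le5/2,\\
n^{-2/5-1/(10p)},&5/2\le p\le7/2,\\
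n^{-1/3-1/(3p)},&7/2\le p\le\infty .
\end{cases}
\]
Only the second type of alternative, in which the differences are placed at kinks of unknown position, depends on $n_2$. For $n_2\ge n_1^{10/9}$ the proof of Theorem \ref{thm3} uses a deterministic function $m_2$. A second sample of this size therefore gives the same rate as complete knowledge of $m_2$.}
\end{remark}

\section{Implementation}\label{sec4}

The only inputs besides the data are the level $\alpha$ and the overlap $\eta$.

\begin{algo}{\rm ~

\noindent(a) Compute the step functions \eqref{Z} and the shifts $(\hat c,\hat d)$ from \eqref{chat}.

\noindent(b) Compute the weights \eqref{w}, the partition $\hat\J$ and the statistics $T_n$ and $\hat V_n$.

\noindent(c) Reject \eqref{H0} if \eqref{test} holds. For the augmented test, reject also if \eqref{aug} holds.}
\end{algo}

The procedure is designed to attain the optimal rates, and its constants are not optimized. The sample splitting is wasteful, the thresholds in \eqref{aug} are justified only asymptotically, and we make no claim about small samples. We have not determined the exact logarithmic factors in Theorem \ref{thm2} for $p\ne2$.

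\section{Appendix: Proofs}\label{sec5}

Throughout, $n$ is sufficiently large. The symbol $C$ denotes positive constants which depend only on $L$ and on the quantities in Assumption \ref{ass}. All estimates are uniform over $\M$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$.

\subsection{Preliminaries}\label{sec51}

We begin with a reduction to independent blocks. Put $\tilde e_{i,s}=\E(e_{i,s}\mid\zeta_{i-\ell},\dots,\zeta_i)$. Conditions (a) and (c) imply
\begin{gather*}
\E|e_{i,s}-\tilde e_{i,s}|^4\le C\chi^{4\ell},\qquad \E\Big|\sum_{i\in\mathcal B_k^q}e_{i,s}\Big|^4\le C\ell^2,\\
|{\rm Cov}(G_s(t,\F_0),G_s(t',\F_k))|\le C\chi^{|k|}.
\end{gather*}
These standard bounds follow by decomposing the errors into martingale differences, of which the one at lag $j$ has fourth moment $O(\chi^{4j})$. One then uses the triangle inequality, Burkholder's inequality and orthogonality, respectively [see Wu (2005)].

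Let $\xi^q_{k,s}$ be the mean of the $\tilde e_{i,s}$ over $\mathcal B^q_k$. Because of the gaps, the variables belonging to different pairs $(k,q)$ are independent. They are centered. The above bounds, condition (b) and dominated convergence show that $\sigma_s^2$ is continuous and that, uniformly in $k$,
\begin{equation}\label{xi}
\E(\xi_{k,s}^q)^4\le C\ell^{-2},\qquad \ell\,{\rm Var}(\xi^q_{k,s})=\sigma_s^2(k/k_s)+o(1).
\end{equation}
Since $\P(\lfloor x+U\rfloor\ne\lfloor x'+U\rfloor)\le|x-x'|$, replacing $e_{i,s}$ by $\tilde e_{i,s}$ leaves all functions \eqref{Z} unchanged, except with probability $O(nn_2\chi^\ell)=o(1)$. We make this replacement from now on. Then
\begin{equation}\label{dec}
Z_s^q=m_s+W_s^q+R_s^q,\qquad \|R_s^q\|_\infty\le C\ell/n,
\end{equation}
where $W_s^q$ is the step function with values $\xi^q_{k,s}$. Indeed, the design points of a block lie within distance $C\ell/n$ of every point of the corresponding step.

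Let $\G$ be generated by $U$ and the $W_s^q$ with $q\le2$. The estimated shifts and all collections of intervals in Section \ref{sec2} are $\G$-measurable, and the $W_s^q$ with $q\ge3$ are independent of $\G$.

\begin{proposition}\label{prop1}
Let $\eps_1=\eps$ and $\eps_2=n_*^{-1/2}\log n\le\eps$.
\begin{itemize}
\item[(i)] For deterministic $\psi\in L^2[0,1]$ we have $\E\langle W_s^q,\psi\rangle^4\le Cn_s^{-2}\|\psi\|_2^4$.
\item[(ii)] The probability of the following event $\Omega_n$ converges to $1$: for all $s,q$ and all intervals $I\subset[0,1]$ with $|I|\ge n^{-2/5}$,
\[
|I|^{1/2}\,|(Z_s^q-m_s)[I]|\le\eps_s/8 .
\]
\end{itemize}
\end{proposition}

\noindent{\bf Proof.} (i) We have $\langle W_s^q,\psi\rangle=\sum_k\psi_k\xi_{k,s}^q$, where $\psi_k$ is the integral of $\psi$ over the $k$th step and $\sum_k\psi_k^2\le\|\psi\|_2^2/k_s$. The claim follows from independence and \eqref{xi}.

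(ii) Write $(n_s|I|)^{1/2}W_s^q[I]=\sum_kb_k\sqrt\ell\,\xi^q_{k,s}$. For $|I|\ge n_s^{-2/5}/2$ the weights $b_k\ge0$ satisfy
\[
\sum_kb_k^2\le C,\qquad \sum_kb_k\le n_s^{1/2},\qquad \max_kb_k\le C\sqrt\ell\,n_s^{-0.3}.
\]
By \eqref{xi}, truncating the variables $\sqrt\ell\,\xi^q_{k,s}$ at $n_s^{0.28}$ has no effect, except with probability $O(n_s^{-0.12})$. After truncation the summands are uniformly $o(1)$ and the sum has mean $o(1)$. By Bernstein's inequality the sum exceeds $(\log n)/20$ in modulus with probability at most $2\exp(-\log^2n/C)$. A union bound covers the at most $n_s^2$ intervals which are unions of steps. For any other interval, dropping its two incomplete steps changes the sum by $o(1)$ and the length by a factor $1+o(1)$. Finally, $\|R_s^q\|_\infty=o(\eps_2)$. \hfill$\Box$

\begin{proposition}\label{prop2}
Under $H_0$ we have $\|\Delta\|_*\le\eps$ and $n\|\Delta\|_2^2\le C\log^3n$ on $\Omega_n$. In particular, $B(\J)\le C\log^3n$ on $\Omega_n$ for every collection $\J$.
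\end{proposition}

\noindent{\bf Proof.} On $\Omega_n$ the criterion \eqref{chat} differs from $\|\Delta_{\tilde c,\tilde d}\|_*$ by at most $\eps/4$. Some admissible grid point is within $1/n$ of the true shift. Hence Lemma \ref{lem1}(2) gives $\|\Delta\|_*\le\eps/2+L/n\le\eps$, and it shows that $\Delta$ is monotone.

Let $t\in\hat I$ have distance $x\ge2n^{-2/5}$ from the boundary of $\hat I$. Choose $j$ such that the intervals of $\D_j$ have length in $(x/2,x]$. Then $\Delta(t)$ lies between the means of $\Delta$ over the first and the last of these intervals, so that $\Delta(t)^2\le2\eps^2/x$. For $x<2n^{-2/5}$ the Lipschitz property then gives $|\Delta(t)|\le\eps n^{1/5}+4Ln^{-2/5}$. Integration yields $\|\Delta\|_2^2\le C\eps^2\log n$. Finally, $B(\J)\le n\|\Delta\|_2^2$ by Jensen's inequality. \hfill$\Box$

\medskip
For the next result let $W'=W_1^3-W_2^4(\cdot+\hat c)$ and $W''=W_1^5-W_2^6(\cdot+\hat c)$.

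\begin{proposition}\label{prop3}
Let $\J$ be a $\G$-measurable collection of $N\ge1$ disjoint subintervals of $\hat I$, and let $Q(\J)=n\sum_{J\in\J}|J|\,W'[J]\,W''[J]$. Then
\[
\E\big((T(\J)-B(\J)-Q(\J))^2\mid\G\big)\le C\big(B(\J)+N\ell^2/n\big),\qquad \E\big(Q(\J)^2\mid\G\big)\le CN .
\]
\end{proposition}

\noindent{\bf Proof.} We condition on $\G$ and let $\Pi$ be the orthogonal projection onto the span of the indicators of the intervals in $\J$. Then $T(\J)=n\langle\Pi\hat\Delta_1,\Pi\hat\Delta_2\rangle$, $B(\J)=n\|\Pi\Delta\|_2^2$ and $Q(\J)=n\langle\Pi W',W''\rangle$. By Proposition \ref{prop1}(i), $n\|\Pi W'\|_2^2$ and $n\|\Pi W''\|_2^2$ have expectation at most $CN$. Conditioning also on $W'$ gives the second claim.

By \eqref{dec}, the difference $T(\J)-B(\J)-Q(\J)$ is the sum of $n\langle\Pi\Delta,W'+W''\rangle$ and a term bounded by
\[
C\ell n^{-1/2}\big(B(\J)^{1/2}+\sqrt n\|\Pi W'\|_2+\sqrt n\|\Pi W''\|_2+1\big).
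\]
The first summand has second moment at most $CB(\J)$, again by Proposition \ref{prop1}(i). This proves the first claim. \hfill$\Box$

\medskip
We also record that for every partition of $\hat I$ into intervals $I$ of equal length $h$,
\begin{equation}\label{gam}
\omega(I)\le\Gamma_I(m),\qquad \sum_{I\text{ interior}}\Gamma_I(m)\le10L,\qquad \sum_I\omega(I)\le10L,
\end{equation}
and that at most six of the intervals are not interior. Indeed, $(m[I+h]-m[I])/h$ is a weighted mean of $m'$ over $I\cup(I+h)$ and lies in $[-L,L]$. For interior $I$, the number $\Gamma_I(m)$ is the difference of two such quotients, five places apart and on either side of $I^*$. This gives the first two inequalities. For the third, note that the interiors of the sets $I^*$ overlap at most three times, and that only two of them are not contained in $\hat I$.

\subsection{Proof of Theorem \ref{thm1}}\label{sec52}

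Since $n_*\le n^{10/9}$, we have $M\asymp(n^2/K^9)^{1/7}$, and therefore
\begin{equation}\label{KM}
K^{-4}M^{-3}\asymp r_n^2,\qquad (KM)^{1/2}\asymp nr_n^2,\qquad K^2M\le Cn^{4/9}.
\end{equation}
Let $N=\#\hat\J$. We have $1\le w_I\le2K$ for all $I\in\mathcal I$, and $w_I\ge K$ if $I$ is not interior. Hence, for every realization,
\begin{equation}\label{sizes}
n^{1/5}\le N\le Cn^{4/9},\qquad n^{-4/9}/C\le|J|\le n^{-1/5}\quad(J\in\hat\J),\qquad V_n\asymp N .
\end{equation}

\subsubsection{Proof of (i) and (ii)}

We argue conditionally on $\G$. All bounds are uniform in the values of the conditioning variables. Write $Q(\hat\J)=\sum_JX_J'X_J''$, where $X_J'=(n|J|)^{1/2}W'[J]$ and $X_J''=(n|J|)^{1/2}W''[J]$. Remove from these variables the contributions of all steps, shifted by $\hat c$ in the second sample, which are not contained in $J$. These steps cover a part of $J$ of measure at most $C\ell/n$. By Proposition \ref{prop1}(i) and \eqref{sizes}, each removed part has second moment at most $C\ell n^{-5/9}$. The expected absolute change of $Q(\hat\J)$ is thus at most $CN\ell^{1/2}n^{-5/18}=o(N^{1/2})$.

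The $2N$ modified variables involve disjoint sets of blocks and are therefore independent. They are centered and have bounded fourth moments. Since $n_s/(\ell k_s)\to12$, it follows from \eqref{xi} that their variances are $v[J]+o(1)$. Lyapunov's theorem now gives
\[
Q(\hat\J)/V_n^{1/2}\Rightarrow\mathcal N(0,1).
\]

Next, by \eqref{dec}, $\hat\sigma_s^2(t)$ differs from $\frac\ell2(W_s^3(t)-W_s^5(t))^2$ by a term which tends to zero in mean square, uniformly in $t$. The latter function has independent steps with bounded variance and mean $\sigma_s^2(t)+o(1)$. The minimal number of steps in a cell tends to infinity, so $\hat v[J]-v[J]\to0$ in mean square, uniformly in $J$. This yields $\E(|\hat V_n-V_n|\mid\G)=o(N)$, and $\hat V_n/V_n\to1$ in probability.

Let $\beta_n=B_n/V_n^{1/2}$. As $(B_n/V_n)^{1/2}\le(1+\beta_n)V_n^{-1/4}$, Proposition \ref{prop3} gives
\[
T_n/\hat V_n^{1/2}=\beta_n+Q(\hat\J)/V_n^{1/2}+o_P(1+\beta_n).
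\]
Consider any sequence of pairs in $\M$ and of values of the conditioning variables, and any subsequence along which $\beta_n$ converges in $[0,\infty]$. Whether the limit is finite or not, the last display shows that $\P(T_n\le x\hat V_n^{1/2}\mid\G)-\Phi(x-\beta_n)\to0$ along the subsequence. The convergence is therefore uniform, and taking expectations proves (i).

Under $H_0$, Proposition \ref{prop2} and \eqref{sizes} give $\beta_n\le Cn^{-1/10}\log^3n$ on $\Omega_n$, which proves (ii).

\subsubsection{Proof of (iii)}

For interior $I\in\mathcal I$ let $\nu_I=K|\Gamma_I(\hat m)-\Gamma_I(m)|$, and put $\nu_I=0$ otherwise. The intervals in $\mathcal I$ have length in $[1/(2K),1/K]$, and $W_2^2$ is independent of $\hat c$. Proposition \ref{prop1}(i) and \eqref{dec} therefore give
\begin{equation}\label{nu}
\E(\nu_I^2\mid\hat c)\le CK^5/n_2+C(K^2\ell/n)^2\le C .
\end{equation}
For interior $I$ we have $w_I\le2(1+K\Gamma_I(m)+\nu_I)$. With \eqref{gam} we obtain $\E N\le3M\,\E\sum_Iw_I\le CKM$. By \eqref{KM} and \eqref{sizes} this proves $V_n^{1/2}=O_P(nr_n^2)$.

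To bound $B_n$, let $\Pi$ be the projection associated with $\hat\J$. Fix $I\in\mathcal I$ and cut it into $Mw_I$ auxiliary intervals $J$ of length $\delta_I=|I|/(Mw_I)$. The weights are powers of two, and $\hat\J$ was defined by a maximum over neighbours. Hence every $J'\in\mathcal A(J)$ is a union of cells of $\hat\J$, so that $\delta_I\Delta[J']^2\le\int_{J'}(\Pi\Delta)^2$. Moreover, $\sum_J\omega(J)\le4\omega(I)$. Squaring \eqref{key} and summing over $J$ gives
\[
\int_I\Delta^2\le54\int_{I^*\cap\hat I}(\Pi\Delta)^2+C\delta_I^3\,\omega(I)^2 .
\]
If $w_I\ge K$, then $K\omega(I)/w_I\le2L$. If $w_I<K$, then $I$ is interior and $w_I\ge K\Gamma_I(\hat m)$, so \eqref{gam} gives $K\omega(I)/w_I\le1+\nu_I$. Summing over $I$ we arrive at
\[
D_2^2\le\|\Delta\|_2^2\le162\,\frac{B_n}{n}+CK^{-5}M^{-3}\sum_{I\in\mathcal I}(1+\nu_I^2).
\]
By \eqref{nu} and \eqref{KM} the last term has expectation $O(r_n^2)$, which proves the bound for $B_n$. The statement on the power now follows from (i). \hfill$\Box$

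\subsection{Proofs of Theorem \ref{thm2} and Corollary \ref{cor1}}\label{sec53}

The rule \eqref{aug} involves $O(\log^3n)$ collections $\J$. By Proposition \ref{prop3} and Chebyshev's inequality, with probability $1-O(1/\log n)$ all of them satisfy
\[
|T(\J)-B(\J)|\le\big(B(\J)^{1/2}+(\#\J)^{1/2}\big)\log^2n .
\]
We work on the intersection of this event with $\Omega_n$, where also $\|\hat\Delta_1-\Delta\|_*\le\eps/4$. Under $H_0$, Proposition \ref{prop2} shows that \eqref{aug} does not occur on this event. Together with Theorem \ref{thm1}(ii) this proves the statement on the level.

Now take any pair in $\M$ and suppose that \eqref{aug} does not occur. Using $B(\J)^{1/2}\log^2n\le(B(\J)+\log^4n)/2$ we obtain
\begin{equation}\label{acc}
\|\Delta\|_*\le3\eps,\qquad B(\J)\le5(\#\J)^{1/2}\log^4n\quad\text{for all }\J=\J_{j,l,\kappa}.
\end{equation}
The first bound, applied to intervals with length of order $\eps^{2/3}$, and the Lipschitz property give
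\begin{equation}\label{sup}
\|\Delta\|_\infty\le C\eps^{2/3}=Cy_4\log^{2/3}n .
\end{equation}
It remains to show that \eqref{acc} is impossible under the alternatives in question.

\subsubsection{Completion of the proof of Theorem \ref{thm2}}

Let $F(y)$ be the Lebesgue measure of $\{t\in\hat I:|\Delta(t)|>y\}$, and let $h_j=2^{-j}|\hat I|$. We claim that for $y_1\le y\le y_4$,
\begin{align}
F(y)&\le Cn^{-4/5}y^{-9/5}\log^6n,\label{F1}\\
F(y)&\le Cn^{-1}\big(y^{-9/4}+K^{-1/2}y^{-5/2}\big)\log^6n,\label{F2}\\
F(y)&\le Cn^{-3/2}y^{-7/2}\log^6n .\label{F3}
\end{align}

\paragraph{Proof of \eqref{F1}.} Choose $j$ with $h_j\asymp(ny)^{-2/5}$. By \eqref{gam}, at most $Ch_j/y$ intervals $J\in\D_j$ satisfy $6h_j\omega(J)>y/2$. If $|\Delta|$ exceeds $y$ somewhere in one of the other intervals $J$, then \eqref{key} gives $|\Delta[J']|>y/6$ for some $J'\in\mathcal A(J)$. Thus
\[
F(y)\le C\frac{h_j^2}y+C\frac{B(\D_j)}{ny^2},
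\]
and \eqref{F1} follows from \eqref{acc} and $\#\D_j\le1/h_j$.

\paragraph{Proof of \eqref{F2} and \eqref{F3}.} Let $C_0=12+6L$ and choose $i$ such that $x=h_i$ lies in $(y/(2C_0),y/C_0]$. Note that $i<j^*$. For $0\le j\le i$ put $\kappa_j=x/h_j=2^{j-i}$. Let $l(j)$ be the largest $l\le j$ with $h_l\ge(\eps_2/\kappa_j)^{2/3}$, and put $l(j)=0$ if there is none.

If $I\in\D_{l(j)}$ is interior, then $l(j)>0$ and $|I|\ge(\eps_2/\kappa_j)^{2/3}\ge n^{-2/5}$. On $\Omega_n$ it follows that
\begin{equation}\label{err}
|\Gamma_I(\hat m)-\Gamma_I(m)|\le|I|^{-3/2}\eps_2/2\le\kappa_j/2 .
\end{equation}
By \eqref{gam}, at most $C/\kappa_j$ intervals of $\D_{l(j)}$ are $\kappa_j$-curved. Also $h_{l(j)}\le h_j+2(\eps_2/\kappa_j)^{2/3}$. The cardinality $N_j$ of $\J^{(j)}=\J_{j+1,l(j),\kappa_j}$ therefore satisfies
\begin{equation}\label{Nj}
N_j\le C\min\big\{h_j^{-1},\ h_jx^{-1}+(\eps_2h_j)^{2/3}x^{-5/3}\big\}.
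\end{equation}

Fix $t$ with $|\Delta(t)|>y$. Let $j\le i$ be the largest index for which the member of $\D_{l(j)}$ containing $t$ is $\kappa_j$-curved. It exists because $j=0$ has this property. Let $J\in\D_{j+1}$ contain $t$, so that $\mathcal A(J)\subset\J^{(j)}$. If $j=i$, then $|J|\omega(J)\le Lx$. If $j<i$, then $J$ lies in an interval $I\in\D_{l(j+1)}$ which is not $\kappa_{j+1}$-curved. In this case \eqref{gam} and \eqref{err} give $\omega(J)\le\Gamma_I(m)\le\frac32\kappa_{j+1}$, that is, $|J|\omega(J)\le\frac32x$. In both cases \eqref{key} shows that $|\Delta[J']|>x$ for some $J'\in\mathcal A(J)$.

Let $\mathcal L$ be the set of indices $j\le i$ for which $\J^{(j)}$ contains an interval $J'$ with $|\Delta[J']|>x$. We have shown that
\begin{equation}\label{Fsum}
F(y)\le\frac{3}{nx^2}\sum_{j\in\mathcal L}B(\J^{(j)})\le\frac{C\log^4n}{nx^2}\sum_{j\in\mathcal L}N_j^{1/2}.
\end{equation}
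A minimum is bounded by every weighted geometric mean, so \eqref{Nj} yields $N_j\le C(x^{-1/2}+\eps_2^{2/5}x^{-1})$. Since $\eps_2^{2/5}\le CK^{-1}\log n$, inserting this in \eqref{Fsum} proves \eqref{F2}. For $j\in\mathcal L$, the first part of \eqref{acc} implies
\[
h_{j+1}\le\max\{9\eps^2x^{-2},n^{-2/5}\}=9\eps^2x^{-2}.
\]
Then \eqref{Nj} gives $N_j\le C\eps^2x^{-3}$, and \eqref{F3} follows.

\paragraph{Conclusion.} We have $y_1\le y_2\le y_3\le y_4$. Use \eqref{F1} on $[y_1,y_2]$, \eqref{F2} on $[y_2,y_3]$ and \eqref{F3} on $[y_3,y_4]$. At each endpoint $y_i$ the relevant bounds are at most $C\lambda_i\log^6n$. For \eqref{F2} this uses $y_2\le CK^{-2}$ and $y_3\ge K^{-2}$. For $p<\infty$, each bound multiplied by $y^p$ is a convex function of $\log y$, so it is maximal at an endpoint. Hence
\[
y^pF(y)\le Cr_{n,p}^p\log^6n,\qquad y_1\le y\le y_4 .
\]
We have $\|\Delta\|_p^p\le y_1^p+\sum_y(2y)^pF(y)$, where $y$ runs through the $O(\log n)$ numbers $y_1,2y_1,4y_1,\dots$ below the bound \eqref{sup}. Using $F(y)\le F(y_4)$ for $y>y_4$, we obtain
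\[
D_p\le\|\Delta\|_p\le Cr_{n,p}(\log n)^{7/p+2/3}<r_{n,p}\log^8n,
\]
with $C$ independent of $p$. For $p=\infty$ this is \eqref{sup}. The proof of Theorem \ref{thm2} is complete. \hfill$\Box$

\subsubsection{Completion of the proof of Corollary \ref{cor1}}

Here the constants may also depend on $a$, $b$, $g$ and the bounds for $m_s''$. Let $\psi_s=(m_s')^{-1}$, and choose a non-degenerate interval $[a',b']\subset(a,b)$ on which $g$ has no zero. Since $\Delta'$ is Lipschitz, \eqref{sup} and difference quotients with step $\eps^{1/3}$ give $\|\Delta'\|_\infty\le C\eps^{1/3}$. If $\hat c\ge0$, then $m_1'(0)\le a$ and $m_1'(1-\hat c)=m_2'(1)+o(1)\ge b'$, so that $\psi_1([a',b'])\subset\hat I$. The case $\hat c<0$ is symmetric.

For $u\in[a',b']$,
\[
\Delta'(\psi_1(u))=m_2'(\psi_2(u))-m_2'(\psi_1(u)+\hat c)
\]
has the sign of $H(u)=\psi_2(u)-\psi_1(u)-\hat c$, and its modulus is at least $|H(u)|/C$. By \eqref{local}, $H$ is monotone on $[a',b']$ with $|H'|\ge\rho_n/C$. On the first or the last quarter of this interval, $H$ therefore has constant sign and modulus at least $\rho_n/C$. The same is then true of $\Delta'$ on a subinterval of $\hat I$ of length at least $1/C$. This subinterval contains two adjacent members of some $\D_j$ with $h_j\ge1/C$, and the means of $\Delta$ over them differ by at least $\rho_n/C$. As $\rho_n/\eps\to\infty$, this contradicts $\|\Delta\|_*\le3\eps$. \hfill$\Box$

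\subsection{Proof of Theorem \ref{thm3}}\label{sec54}

We use the $\chi^2$-method for mixtures [see Ingster and Suslina (2003)], with a mixture under the null hypothesis as well. Choose $i$ with $r_{n,p}=y_i\lambda_i^{1/p}$, and take the parameters from the $i$th row of the following table.
\[
\begin{array}{c|cccc}
i&k&h&S&\pi\\\hline
1&\lceil n^{2/9}\rceil&1/(4k)&1&1\\
2&K&1/(4k)&M&1\\
3&\lceil n^{1/5}\rceil&1/(4k)&1&k^{-1/2}\\
4&1&n^{-1/3}&1&1
\end{array}
\]
Let $0<\gamma\le\min\{1,L/8\}$. The constants below do not depend on $\gamma$ or $p$. Put $\kappa=\gamma/k$, $\delta=h/(4S)$ and $\theta=n\kappa^2h^3$. In each row $kh\le1/4$, $n\delta\to\infty$ and
\begin{equation}\label{par}
\kappa\delta\asymp\gamma y_i,\qquad k\pi\delta\asymp\lambda_i,\qquad \theta\le1,\qquad k\pi^2\theta^2S^{-7}\le\gamma^4 .
\end{equation}
If $S>1$, then $n_2=n_*\le K^5$, and hence $n_2\kappa^2h^3\le1$.

\paragraph{The priors.} Let $H_1,\dots,H_k$ be disjoint subintervals of $[1/2,3/4]$ with length $h$ and midpoints $t_1,\dots,t_k$. Put $v_{l,u}(t)=\max\{|t-t_l|,u\}$ and $u_j=(2j-1)\delta$ for $j=1,\dots,S$. Define
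\[
f_{l,j}=\kappa\big(v_{l,u_j-\delta}+2v_{l,u_j}+v_{l,u_j+\delta}\big),\qquad
g_{l,j}=\kappa\big(v_{l,u_j-\delta}-2v_{l,u_j}+v_{l,u_j+\delta}\big).
\]
The functions $f_{l,j}$ and $f_{l,j}\pm g_{l,j}$ are convex and $4\kappa$-Lipschitz. Outside $H_l$ they all equal $4\kappa|t-t_l|$. The function $g_{l,j}$ consists of two tents of height $\kappa\delta$ and base $2\delta$, centered at $t_l\pm u_j$. Tents with different indices do not overlap.

Draw independently $j_1,\dots,j_k$ uniformly from $\{1,\dots,S\}$ and $\tau_1,\dots,\tau_k\in\{-1,0,1\}$ with $\P(\tau_l=1)=\P(\tau_l=-1)=\pi/2$. Let
\[
m_2(t)=\frac{Lt^2}4+\sum_{l=1}^kf_{l,j_l}(t),\qquad g=\sum_{l=1}^k\tau_lg_{l,j_l}.
\]
Under the null prior $m_1=m_2$, and under the alternative prior $m_1=m_2+g$. All these pairs belong to $\M$.

\paragraph{Separation.} We show that no shift can remove $g$. Write $\Delta_{c,d}=\phi+g$ with $\phi=m_2-m_2(\cdot+c)-d$. The function $\phi$ is monotone with $|\phi'|\ge L|c|/2$ almost everywhere. Therefore
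\begin{equation}\label{mono}
\int_E|\phi|\ge L|c|\,|E|^2/8\qquad\text{for every interval }E\subset I_c .
\end{equation}
If $1/4<|c|\le1-\eta$, then $\|\Delta_{c,d}\|_p\ge L\eta^2/32-\|g\|_\infty\ge\|g\|_p$, because $\|g\|_\infty=O(n^{-1/3})$.

If $|c|\le1/4$, then $I_c\supset[1/4,3/4]$, and $\Delta_{c,d}=\phi$ on $E=[1/4,1/2]$. Hence $\min_E|\phi|\le4\|\Delta_{c,d}\|_p$, and \eqref{mono} gives $|c|\le C\|\Delta_{c,d}\|_p$. The oscillation of $\phi$ is at most $2L|c|$. It follows that $\|\phi\|_\infty\le C\|\Delta_{c,d}\|_p$, and thus $\|g\|_p\le C\|\Delta_{c,d}\|_p$.

We conclude that $D_p\ge\|g\|_p/C$. With probability tending to one, at least $k\pi/2$ of the $\tau_l$ are non-zero, since either $\pi=1$ or $k\pi\to\infty$. On this event $|g|\ge\kappa\delta/2$ on a set of measure at least $k\pi\delta$, and \eqref{par} gives
\begin{equation}\label{sep}
D_p\ge\gamma r_{n,p}/C .
\end{equation}

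\paragraph{The $\chi^2$-distance.} Under both mixtures, the groups of observations with design points in $H_1,\dots,H_k$ and in the rest of $[0,1]$ are independent. The last group has the same law under both. Fix $l$ and collect the observations of both samples in $H_l$ in one vector, centered at its mean under the null mixture. Given $j_l=j$ and $\tau_l=\tau$, this vector is normal with identity covariance matrix and mean $\mathbf s_j+\tau\mathbf g_j$, where $\tau=0$ under the null prior. Here $\mathbf s_j$ contains the values of $f_{l,j}-S^{-1}\sum_{j'}f_{l,j'}$ at the design points of both samples. The vector $\mathbf g_j$ contains the values of $g_{l,j}$ for the first sample and zeros for the second.

The entries of $\mathbf s_j$ are bounded by $2\kappa h$ and vanish if $S=1$. Counting design points gives
\begin{equation}\label{inner}
|\mathbf s_j|^2\le C,\qquad|\mathbf g_j|^2\le C\theta S^{-3},\qquad|\mathbf g_j^\top\mathbf s_{j'}|\le C\theta S^{-2},
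\end{equation}
and $\mathbf g_j^\top\mathbf g_{j'}=0$ for $j\ne j'$.

For a standard normal vector $\mathbf z$ let $\Lambda(\mathbf a)=\exp(\mathbf a^\top\mathbf z-|\mathbf a|^2/2)$, so that $\E\Lambda(\mathbf a)\Lambda(\mathbf b)=\exp(\mathbf a^\top\mathbf b)$. The densities of the two mixtures with respect to the law of $\mathbf z$ are
\[
p_0=\frac1S\sum_{j}\Lambda(\mathbf s_j),\qquad p_1=p_0+\frac\pi S\sum_j\Psi_j,
\]
where $\Psi_j=\frac12\Lambda(\mathbf s_j+\mathbf g_j)+\frac12\Lambda(\mathbf s_j-\mathbf g_j)-\Lambda(\mathbf s_j)$. Since $\sum_j\mathbf s_j=0$, the inequality of arithmetic and geometric means gives $p_0\ge\exp(-\max_j|\mathbf s_j|^2/2)\ge1/C$. With $x=\mathbf g_j^\top\mathbf s_{j'}$, $x'=\mathbf g_{j'}^\top\mathbf s_j$ and $u=\mathbf g_j^\top\mathbf g_{j'}$, we compute
\begin{align*}
\E\Psi_j\Psi_{j'}=e^{\mathbf s_j^\top\mathbf s_{j'}}\big\{&(\cosh x-1)(\cosh x'-1)+\cosh x\,\cosh x'\,(\cosh u-1)\\
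&+\sinh x\,\sinh x'\,\sinh u\big\}.
\end{align*}
All arguments are bounded by \eqref{inner}, so this is at most $C((xx')^2+u^2)$. Therefore
\[
\E\frac{(p_1-p_0)^2}{p_0}\le C\pi^2\big(\theta^4S^{-8}+\theta^2S^{-7}\big)\le C\pi^2\theta^2S^{-7}.
\]

By independence and \eqref{par}, the $\chi^2$-distance between the two mixture laws of all observations is at most $\exp(C\gamma^4)-1$. For sufficiently small $\gamma$ their total variation distance is thus at most $\beta$. Together with \eqref{sep}, this proves the theorem with $A=\gamma/C$. \hfill$\Box$

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Birman, M. \v S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\it Math. USSR-Sb.} 2, 295--317.
\item Collier, O. (2012). Minimax hypothesis testing for curve registration. {\it Electron. J. Stat.} 6, 1129--1154.
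\item Collier, O. and Dalalyan, A. S. (2015). Curve registration by nonparametric goodness-of-fit testing. {\it J. Statist. Plann. Inference} 162, 20--42.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. {\it Ann. Statist.} 29, 1--65.
\item Dette, H., Dhar, S. S. and Wu, W. (2019). Identifying shifts between two regression curves. arXiv:1908.04328.
\item Dhar, S. S. and Wu, W. (2023). Comparing time varying regression quantiles under shift invariance. {\it Bernoulli} 29, 1527--1554.
\item Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. arXiv:1508.05538.
\item Durot, C., Groeneboom, P. and Lopuha\"a, H. P. (2013). Testing equality of functions under monotonicity constraints. {\it J. Nonparametr. Stat.} 25, 939--970.
\item Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. {\it Econometrica} 83, 1497--1541.
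\item Hall, P. and Hart, J. D. (1990). Bootstrap test for difference between means in nonparametric regression. {\it J. Amer. Statist. Assoc.} 85, 1039--1049.
\item H\"ardle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. {\it Ann. Statist.} 18, 63--89.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.
\item Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. {\it Bernoulli} 5, 333--358.
\item Neumeyer, N. and Dette, H. (2003). Nonparametric comparison of regression curves: an empirical process approach. {\it Ann. Statist.} 31, 880--920.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. {\it Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\item Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. {\it Ann. Statist.} 37, 2696--2729.
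\end{list}
\end{small}
\end{document}
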